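# Realizable Learning with One Round of Local Privacy: A Minimax Characterization and Its Intractability

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy is easiest to deploy when every user sends a single message. The number of users that such protocols need is known up to logarithmic factors for agnostic learning and for refutation, in both cases through efficiently computable quantities. However, the corresponding problem for realizable PAC learning has remained open, as has its equivalence with refutation. This paper characterizes the realizable sample complexity of every finite class by a minimax variance, up to a factor logarithmic in the size of the class and a constant factor in the accuracy. In addition, we show that learning can be exponentially easier than refutation. We also show that no quantity computable in quasi-polynomial time characterizes realizable learning, even up to polynomials, unless NP has randomized subexponential-time algorithms. When the distribution of instances is known, the characterization reduces to a semidefinite program.

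## 1 Introduction

Under local differential privacy (LDP), users randomize their own examples before sending them to a server [1]. Rounds of communication are slow, so non-interactive protocols are of particular interest. These protocols are polynomially equivalent to learners that choose all their statistical queries in advance [1, 2]. A basic problem is to determine which concept classes they can learn, and with how many users.

Daniely and Feldman [3] showed that margin complexity gives a lower bound for classes closed under negation. Dagan and Feldman [4] then showed that a large margin is not sufficient. For agnostic learning, the problem was solved by Edmonds, Nikolov, and Ullman [5] and by Edmonds, Nikolov, and Pitassi [6]. In that setting, learning is equivalent to refutation, and an approximate factorization norm governs both. The work in [6] also characterizes realizable refutation by an efficiently computable quantity, which bounds the cost of realizable learning from above. However, it leaves open both the converse and the characterization of realizable learning.

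This paper settles these two questions, and determines whether a characterization can be efficiently computable as in the agnostic case. Specifically, the contributions are the following.

- We characterize the realizable sample complexity by a minimax variance. One-bit randomized response attains the lower bound up to a factor logarithmic in the size of the class.
- We show that disjunctions of $d$ variables need $2^{\Omega(\sqrt d)}$ users to refute, although polynomially many suffice to learn them. We also show that learnability is not closed under unions.
- We show that, under a standard complexity assumption, no efficiently computable quantity characterizes realizable learning, even up to arbitrary polynomials.
- We give a semidefinite characterization for the case of a known distribution of instances.

*Notations:* $\Delta(\mathcal S)$ is the set of distributions on a finite set $\mathcal S$, and $\delta_a$ is the point mass at $a$. For a measure $p$ and a function $\phi$, we write $p(\phi)=\sum_zp(z)\phi(z)$. The measure $(\nu,y)$ is obtained by attaching label $y$ to a measure $\nu$ on instances. Information is measured in nats.

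## 2 Preliminaries

We first define the protocols and the two tasks, and then review the results and techniques closest to ours.

### 2.1 Problem formulation

Let $\mathcal X$ be a finite set, $\mathcal Y=\{-1,+1\}$, and $\mathcal Z=\mathcal X\times\mathcal Y$. A concept class is a set $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ with $|\mathcal C|\ge2$. For $f\in\mathcal C$, let $\mathcal P_f$ be the convex set of distributions supported on $\{(x,f(x)):x\in\mathcal X\}$. A distribution is *realizable* if it belongs to some $\mathcal P_f$. The risk of a rule $h:\mathcal X\to\mathcal Y$ is $R_p(h)=\mathbb P_p\{h(x)\ne y\}$.

Throughout, $\varepsilon\in(0,1]$. A *protocol* has $n$ users who hold independent examples from $p$. Public randomness selects channels $Q_1,\dots,Q_n$ with countable output sets such that
$$Q_i(o|z)\le e^{\varepsilon}Q_i(o|z')\qquad\text{for all }o,z,z'.$$
User $i$ passes its example through $Q_i$ and sends the result. The server computes its output from the messages and the public randomness, with no restriction on computation.

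We denote by $n_\varepsilon(\mathcal C,\alpha,\beta)$ the least $n$ for which some protocol, for every realizable $p$, outputs a rule with $R_p(h)\le\alpha$ with probability at least $1-\beta$. The rule need not belong to $\mathcal C$. We omit $\beta$ when it equals $1/8$.

Following [6], a protocol *$\alpha$-refutes* $\mathcal C$ if it does each of the following with probability at least $7/8$:

- it accepts when $p$ is realizable;
- it rejects when $R_p(h)\ge\alpha$ for all $h:\mathcal X\to\mathcal Y$.

### 2.2 Related work

The characterizations of agnostic learning and of refutation in [5, 6] are tight up to a factor $\log|\mathcal C|$ in the number of users and a factor $\log(1/\alpha)$ in the accuracy. For realizable learning, the general bounds in this line of work are margin complexity from below [3] and refutation complexity from above [6]. If the distribution of instances is known, polynomial margin complexity is sufficient [3].

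Interactive learners are better understood. Feldman [7] characterized adaptive statistical queries by a statistical dimension, and Chen and Rakhlin [8] analyzed interactive LDP through decision-estimation coefficients. In those quantities, the queries may depend on a reference distribution. Without interaction, one distribution of queries has to serve all references at once.

The proofs use several known techniques. The lower bounds rest on the contraction of divergences under LDP [5, 9]. The upper bound uses an entropy argument of the kind found in correlation rounding [10] and in the analysis of Thompson sampling [11]. The hard distributions combine the pattern matrix method [12] with a dual polynomial similar to that of Špalek [13]. Moment matching was first applied to non-interactive learning in [4], and part (c) of Theorem 2 adapts the two-block construction used there. The reduction uses the hardness of independent set [14, 15] and the testing of integer identities modulo small primes (see, e.g., [16]).

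## 3 Minimax characterization

A learner has to tell realizable distributions apart only when no single rule serves most of them. An *$\alpha$-conflict* $U$ consists of a distribution $\rho\in\Delta(\mathcal C)$ and one distribution $p_f\in\mathcal P_f$ for each $f$ in its support, such that
$$\min_{h:\mathcal X\to\mathcal Y}\ \mathbb P_{f\sim\rho}\{R_{p_f}(h)>\alpha\}\ge\frac14. \tag{1}$$
Let $\mathcal U_\alpha$ be the set of $\alpha$-conflicts. It is nonempty for $\alpha<1$, because two concepts disagree at some point. For a query $\phi\in\Phi=\{-1,+1\}^{\mathcal Z}$, let
$$\mathrm{var}_U(\phi)=\mathrm{Var}_{f\sim\rho}\{p_f(\phi)\}.$$

The *minimax variance* of the class is
$$V(\mathcal C,\alpha)=\max_{\mu\in\Delta(\Phi)}\ \inf_{U\in\mathcal U_\alpha}\mathbb E_{\phi\sim\mu}\,\mathrm{var}_U(\phi)
=\inf_{\kappa}\ \max_{\phi\in\Phi}\mathbb E_{U\sim\kappa}\,\mathrm{var}_U(\phi), \tag{2}$$
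where $\kappa$ ranges over finitely supported distributions on $\mathcal U_\alpha$. The two expressions agree by the minimax theorem for bounded games in which one player has finitely many actions.

**Theorem 1.** There is an absolute constant $K_0$ such that, for every class $\mathcal C$, $\alpha\in(0,1)$, and $\beta\in(0,1/8]$,
$$n_\varepsilon(\mathcal C,\alpha,\beta)\ge\frac1{288\,\varepsilon^2V(\mathcal C,\alpha)},\qquad
n_\varepsilon(\mathcal C,144\alpha,\beta)\le K_0\,\frac{\ln|\mathcal C|\,\ln(1/\beta)}{\varepsilon^2V(\mathcal C,\alpha)}. \tag{3}$$
The same bounds hold if the sets $\mathcal P_f$ are replaced by any nonempty convex sets of distributions for which $\mathcal U_\alpha\neq\emptyset$.

*Proof.* See Appendix C.

The gap of $\ln|\mathcal C|$ is the same as in the agnostic characterization of [6], while the loss in accuracy is only a constant factor. The first expression in (2) supplies the protocol: each user draws a query from the maximizing $\mu$ and answers it by randomized response. The second expression supplies lower bounds. Up to the gap in (3), every lower bound can therefore be proved by exhibiting a random conflict on which all queries have small variance.

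A conflict needs only one distribution per concept, although each $\mathcal P_f$ can have very high dimension. The reason is that the server never has to estimate the distribution of instances. Given the messages so far, the posterior means within the sets $\mathcal P_f$ are again realizable. As long as they form a conflict, the next message carries $\Omega(\varepsilon^2V)$ information about the concept, and the total information is at most $\ln|\mathcal C|$.

## 4 Separation between learning and refutation

This section shows that the equivalence between agnostic learning and refutation fails in the realizable setting. Let $\mathrm{OR}_d$ and $\mathrm{AND}_d$ be the classes of disjunctions and conjunctions of literals over $d$ Boolean variables.

**Theorem 2.** The following hold as $d$ grows.

(a) $n_\varepsilon(\mathrm{OR}_d,\alpha)=n_\varepsilon(\mathrm{AND}_d,\alpha)=O\big(d^3\log d/(\alpha\varepsilon)^2\big)$.

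(b) For every fixed $\alpha\in(0,1/2)$, any protocol that $\alpha$-refutes $\mathrm{OR}_d$ has $2^{\Omega(\sqrt d)}/\varepsilon^2$ users.

(c) $n_\varepsilon(\mathrm{OR}_d\cup\mathrm{AND}_d,1/5)\ge2^{\Omega(\sqrt d)}/\varepsilon^2$.

*Proof.* See Appendix D.

Part (a) follows from known algorithms [1, 2] and is included for comparison. Together with (b), it shows that the upper bound through refutation in [6] can be exponentially loose. The learner in (a) can ignore the positive examples. A refuter must check them, and this check cannot be prepared before the disjunction is known.

Part (c) gives an unconditional obstruction to characterizations of the usual kind. Margin complexity and factorization norms of the concept matrix are subadditive under unions of classes. No quantity with that property can characterize realizable learning up to polynomials in itself and $\log(|\mathcal C||\mathcal X|)$.

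## 5 Efficient computation of the sample complexity

The quantities in [5, 6] can be computed efficiently from the $|\mathcal C|\times|\mathcal X|$ table of the class. This section determines whether (2) can be replaced by a quantity with that property.

### 5.1 Unknown distribution of instances

The next result allows arbitrary polynomial losses, any constant loss in accuracy, and quasi-polynomial running time.

**Theorem 3.** Fix $\varepsilon\in(0,1]$, $\alpha\in(0,1/10]$, and $c\ge1$, and write $S=\log_2(|\mathcal C||\mathcal X|)$. Suppose that an algorithm, given the table of any class $\mathcal C$, runs in time $2^{O(S^c)}$ and returns a number $D>0$ such that
$$n_\varepsilon(\mathcal C,1/10)\le(SD)^c,\qquad D\le\big(S\,n_\varepsilon(\mathcal C,\alpha)\big)^c. \tag{4}$$
Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{N^\delta})$ for every $\delta>0$, where $N$ is the input length.

*Proof.* See Appendix E.

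The conclusion contradicts the randomized exponential time hypothesis. Under that hypothesis, no efficiently solvable semidefinite program characterizes realizable learning. The obstacle comes from the restricted access to examples. Without privacy, the sample complexity at constant accuracy is $O(\log|\mathcal C|)$, so guarantees like (4) are trivial.

The reduction uses concepts indexed by tuples of vertices in a graph. A concept labels as positive its own tuple and every tuple adjacent to it. The encoding allows positive examples to hide their tuple from all queries, so the learner must detect which tuple is *absent* from the negative examples. In a large independent set, one absence changes the statistics very little. If all independent sets are small, only a few absences have to be checked.

### 5.2 Known distribution of instances

Suppose now that the distribution $p_x\in\Delta(\mathcal X)$ is known, so that each $\mathcal P_f$ is a single distribution. Let $V_{p_x}(\mathcal C,\alpha)$ be the corresponding value of (2), and consider the semidefinite program
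$$\Gamma(\alpha)=\max_{\substack{\mathbf K\succeq0\\ \mathbf K_{xx}\le1}}\ \ \min_{f,g\in\mathcal C:\ p_x\{f\ne g\}>\alpha}\mathbf d_{fg}^{\top}\mathbf K\,\mathbf d_{fg},\qquad \mathbf d_{fg}(x)=p_x(x)\big(f(x)-g(x)\big).$$

**Theorem 4.** If some two concepts disagree with probability greater than $2\alpha$, then
$$\frac{\Gamma(\alpha)}{4\pi}\le V_{p_x}(\mathcal C,\alpha)\le\frac{\Gamma(2\alpha)}4 .$$

*Proof.* See Appendix F.

By Theorem 1, this program characterizes learning under a known distribution of instances. In this case conflicts between two concepts suffice, whereas the conflicts behind Theorem 3 involve many concepts at once.

## 6 Conclusion

The sample complexity of realizable non-interactive LDP learning is determined by the minimax variance of queries over conflicts. In contrast with the agnostic case, it can be exponentially smaller than the cost of refutation, and it can grow exponentially under the union of two classes. It also has no efficiently computable characterization unless NP has randomized subexponential-time algorithms. By the simulations in [1], these conclusions carry over, up to polynomials, to non-adaptive statistical queries.

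**Limitations:** The bounds in Theorem 1 differ by a factor of order $\ln|\mathcal C|$ at constant confidence, and the server in the upper bound need not be computationally efficient. The reduction in Theorem 3 is randomized and takes subexponential time, so it does not establish NP-hardness under polynomial-time reductions.

# Appendices

## A Indistinguishability lemma

All the lower bounds use the following form of a divergence bound from [5, 9].

**Lemma 5.** Let $(p,p')$ be a random pair of distributions on $\mathcal Z$ taking finitely many values. Suppose that $\mathbb E(p(\phi)-p'(\phi))^2\le\sigma$ for all $\phi\in\Phi$. For any protocol with $n<1/(288\varepsilon^2\sigma)$ users, the expected total variation distance between its outputs under $p$ and under $p'$ is less than $1/8$.

*Proof.* By convexity, the hypothesis extends to all $\phi:\mathcal Z\to[-1,1]$. Fix the public randomness, one channel $Q$, and a point $z_0$. Outputs with $Q(o|z_0)=0$ have probability zero on every input and can be discarded. For the others, let
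$$\psi_o(z)=Q(o|z)/Q(o|z_0)-1.$$
Privacy gives $|\psi_o|\le e^\varepsilon-1$ and $Qp'(o)\ge e^{-\varepsilon}Q(o|z_0)$. Hence
$$\mathrm{KL}(Qp\,\|\,Qp')\le\sum_o\frac{(Qp(o)-Qp'(o))^2}{Qp'(o)}\le e^\varepsilon\sum_oQ(o|z_0)\big(p(\psi_o)-p'(\psi_o)\big)^2 .$$
The functions $\psi_o$ do not depend on $(p,p')$. The expectation of the right side is therefore at most $e^\varepsilon(e^\varepsilon-1)^2\sigma\le9\varepsilon^2\sigma$.

The messages are independent, so their divergences add. By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $\sqrt{9n\varepsilon^2\sigma/2}<1/8$. Averaging over the public randomness and post-processing preserve this bound. ∎

## B Auxiliary lemmas

The first lemma is the standard simulation of statistical queries [1].

**Lemma 6.** The means of $T$ fixed functions $\mathcal Z\to[-1,1]$ can all be estimated within $\tau\le1$, with probability at least $7/8$, using $O(T\log(2T)/(\varepsilon\tau)^2)$ users.

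*Proof.* Assign a separate group of users to each function. Each user rounds its value to $\pm1$ without bias and keeps that sign with probability $(1+\lambda)/2$, flipping it otherwise, where
$$\lambda=\frac{e^\varepsilon-1}{e^\varepsilon+1}\ge\frac\varepsilon3. \tag{5}$$
This channel is $\varepsilon$-private, and the report divided by $\lambda$ is unbiased. Hoeffding's inequality and a union bound give the result. ∎

We next describe how to hide a vector of counts in a string. Fix integers $L,t\ge1$ and $M\ge2$, and let $B=Mt^2$. Consider strings $x\in\{\pm1\}^{LB\times2}$ and *keys* $s=(\iota,\zeta)\in\{1,2\}^{LB}\times\{\pm1\}^{LB}$. A key selects the bits
$$x^s_j=\zeta_j\,x_{j,\iota_j},\qquad j=1,\dots,LB.$$
Split the indices into $L$ blocks of size $B$, and let $w(s,x)\in\{0,\dots,B\}^L$ count the entries $-1$ of $x^s$ in each block. For a distribution $\nu$ on count vectors, $\nu^s$ draws $w\sim\nu$ and then a uniform string with $w(s,x)=w$.

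**Lemma 7.** There are distributions $\nu_e$ on $\{0,\dots,B\}^L$, indexed by $e\in\{0,1\}^L$, with the following properties.

(i) $\nu_e(e)\ge1-7L/M$, and all the remaining mass lies outside $\{0,1\}^L$.

(ii) For all $e,e'$, every fixed function $g$ from strings to $[-1,1]$, and a uniform key $s$,
$$\mathbb E_s\big(\nu_e^s(g)-\nu_{e'}^s(g)\big)^2\le2^{1-t}.$$

*Proof.* On the $t+2$ nodes $0,1,M,4M,\dots,t^2M$, define $\omega(a)=1/\prod_{b\ne a}(a-b)$, with the product taken over the other nodes. By Lagrange interpolation, $\sum_a\omega(a)P(a)=0$ for every polynomial $P$ of degree at most $t$.

The weights $\omega(0)$ and $\omega(1)$ have opposite signs, and $|\omega(0)|=1/(M^tt!^2)$. Using the identity
$$\prod_{1\le i\le t,\ i\ne j}|j^2-i^2|=\frac{(t-j)!\,(t+j)!}{2j^2},$$
we get
$$\frac{|\omega(Mj^2)|}{|\omega(0)|}=\frac{2\,t!^2}{(Mj^2-1)(t-j)!\,(t+j)!}\le\frac4{Mj^2}.$$
These ratios sum to at most $7/M$.

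The positive and negative parts of $\omega$ have equal mass, which is at least $|\omega(0)|$. Normalize them to distributions, and call $\nu_0$ the one that contains $0$ and $\nu_1$ the one that contains $1$. They have the same moments up to order $t$, and each puts mass at most $7/M$ on values greater than $1$. The products $\nu_e=\nu_{e_1}\otimes\dots\otimes\nu_{e_L}$ satisfy (i).

Under $\nu_e^s$, the law of $x^s$ does not depend on $s$, and the unselected bits are uniform and independent. For $T\subseteq\{1,\dots,LB\}$, let $\gamma_T$ be the difference between the means of $\prod_{j\in T}x^s_j$ under $\nu_e^s$ and $\nu_{e'}^s$. Given the count of a block, the mean of a product of $i$ bits in that block is a polynomial of degree at most $i$ in the count. Thus $\gamma_T=0$ for $|T|\le t$. In all cases, $|\gamma_T|\le2$.

Let $\hat g$ denote the Fourier coefficients of $g$, and let $\iota(T)=\{(j,\iota_j):j\in T\}$. Characters that contain an unselected bit have mean zero, so
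$$\nu_e^s(g)-\nu_{e'}^s(g)=\sum_{|T|>t}\hat g(\iota(T))\,\gamma_T\prod_{j\in T}\zeta_j .$$
Squaring and averaging over $\zeta$ removes the cross terms. A given set $J$ of coordinates has the form $\iota(T)$ with probability at most $2^{-|J|}$. By Parseval's identity, the second moment is at most
$$4\sum_{|J|>t}2^{-|J|}\hat g(J)^2\le2^{1-t}. \qquad ∎$$

## C Proof of Theorem 1

Write $V=V(\mathcal C,\alpha)$, and note that $V\le1$.

**Lower bound.** Take $\sigma>V$. By (2), there is $\kappa$ with $\mathbb E_{U\sim\kappa}\mathrm{var}_U(\phi)\le\sigma$ for all $\phi$. Draw $U=(\rho,(p_f))$ from $\kappa$ and then $f\sim\rho$. Let $\bar p=\sum_g\rho(g)p_g$. The pair $(p_f,\bar p)$ satisfies the hypothesis of Lemma 5.

If the protocol runs on $\bar p$, its output $h$ is independent of $f$ given $U$. By (1), $R_{p_f}(h)>\alpha$ with probability at least $1/4$. If $n<1/(288\varepsilon^2\sigma)$, Lemma 5 shows that this probability exceeds $1/8$ when the protocol runs on $p_f$. The protocol then fails on some realizable distribution. Letting $\sigma$ decrease to $V$ proves the bound.

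**Upper bound.** We may assume $V>0$. Let $\mu$ attain the maximum in (2), take $\lambda$ as in (5), and set
$$n_0=\big\lceil48\ln|\mathcal C|/(\lambda^2V)\big\rceil.$$
User $i$ is assigned an independent query $\phi_i\sim\mu$. It reports $b_i=\phi_i(z_i)$ with probability $(1+\lambda)/2$ and the opposite sign otherwise. Let $T_i=(\phi_1,b_1,\dots,\phi_i,b_i)$.

Fix a finitely supported prior over pairs $(f,p)$ with $p\in\mathcal P_f$. Given $T_i$, let $U_i$ consist of the posterior distribution of $f$ and the distributions
$$p_{f,i}=\mathbb E[\,p\mid f,T_i\,].$$
Convexity gives $p_{f,i}\in\mathcal P_f$.

The query $\phi_{i+1}$ is independent of $(f,p,T_i)$. Given $(f,T_i,\phi_{i+1})$, the bit $b_{i+1}$ has mean $\lambda\,p_{f,i}(\phi_{i+1})$. By Pinsker's inequality, the divergence between two $\pm1$ variables is at least half the squared difference of their means. Hence the conditional mutual information satisfies
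$$I(f;\phi_{i+1},b_{i+1}\mid T_i)\ge\frac{\lambda^2}2\,\mathbb E\,\mathrm{var}_{U_i}(\phi_{i+1})\ge\frac{\lambda^2V}2\,\mathbb P\{U_i\in\mathcal U_\alpha\}.$$
The left sides for $i=0,\dots,n_0-1$ add up to $I(f;T_{n_0})\le\ln|\mathcal C|$. Thus $\mathbb P\{U_i\in\mathcal U_\alpha\}\le1/24$ for some $i$.

Fix that $i$. When $U_i$ is not a conflict, there is a rule $h$, depending only on $T_i$, for which $R_{p_{f,i}}(h)>\alpha$ has posterior probability less than $1/4$. Output this rule, and output any rule otherwise. Since $\mathbb E[R_p(h)\mid f,T_i]=R_{p_{f,i}}(h)$, Markov's inequality gives
$$\mathbb P\{R_p(h)>24\alpha\}\le\frac1{24}+\frac14+\frac1{24}=\frac13 .$$

This decoder depends on the prior, but the messages do not. There are finitely many maps from transcripts $T_{n_0}$ to rules. The minimax theorem therefore gives one randomized decoder that has $R_p(h)\le24\alpha$ with probability at least $2/3$ for every $f$ and every $p\in\mathcal P_f$.

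Finally, run $k=\lceil113\ln(1/\beta)\rceil$ independent copies on disjoint groups of users and take a majority vote. By Hoeffding's inequality, with probability at least $1-\beta$, the number $k'$ of rules with risk at most $24\alpha$ is at least $0.6k$. Wherever the vote errs, at least $k'-k/2\ge k'/6$ of those rules err. The vote thus has risk at most $144\alpha$, and the number of users $kn_0$ satisfies (3).

The proof used no property of the sets $\mathcal P_f$ other than convexity. ∎

## D Proof of Theorem 2

**(a)** For each of the $2d$ literals, estimate within $\alpha/(4d)$ the probability that it is true and the label is negative. Output the disjunction of the literals with estimate at most $\alpha/(4d)$.

This disjunction contains every literal of the target, so it is correct on positive examples. Each of its literals causes error at most $\alpha/(2d)$ on negative examples, so its risk is at most $\alpha$. Lemma 6 gives the number of users. Negating the labels gives the result for conjunctions.

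**(b)** Use Lemma 7 with $L=1$, a constant $M$ such that $(1-7/M)/2\ge\alpha$, and $t=\lfloor\sqrt{d/(2M)}\rfloor$. Fix any unused variables to constants. For a key $s$, let
$$p_s=\tfrac12(\nu_1^s,+1)+\tfrac12(\delta_0^s,-1),\qquad p'_s=\tfrac12(\nu_0^s,+1)+\tfrac12(\delta_0^s,-1).$$
The disjunction "$w(s,x)\ge1$" realizes $p_s$. Under $p'_s$, the distribution $\delta_0^s$ appears with each label with weight at least $(1-7/M)/2$, so every rule has risk at least $\alpha$.

The outputs of a refuter on $p_s$ and $p'_s$ are therefore at total variation distance at least $3/4$ for every $s$. However, Lemma 7 gives $\mathbb E_s(p_s(\phi)-p'_s(\phi))^2\le2^{-t}$. By Lemma 5, the refuter needs at least $2^t/(288\varepsilon^2)$ users.

**(c)** Take $L=1$, $M=70$, and $t=\lfloor\sqrt{d/280}\rfloor$. An instance consists of two strings $(x,x')$, which have independent keys $s,s'$. Let
$$p=\tfrac12(\nu_1^s\otimes\delta_0^{s'},+1)+\tfrac12(\delta_0^s\otimes\nu_0^{s'},-1),$$
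$$p'=\tfrac12(\nu_0^s\otimes\delta_0^{s'},+1)+\tfrac12(\delta_0^s\otimes\nu_1^{s'},-1).$$
The disjunction "$w(s,x)\ge1$" realizes $p$, and the conjunction "$w(s',x')=0$" realizes $p'$.

The distribution $\delta_0^s\otimes\delta_0^{s'}$ has weight at least $0.45$ in both, with opposite labels. Hence $R_p(h)+R_{p'}(h)\ge0.45$ for all $h$, and the uniform distribution on this pair is a $1/5$-conflict.

For a fixed $\phi$, the difference $p(\phi)-p'(\phi)$ is the average of two terms, one per label. After conditioning on one key and averaging over its string, Lemma 7 bounds the second moment of each term by $2^{1-t}$. The variance of the conflict is $(p(\phi)-p'(\phi))^2/4$, so its mean over the keys is at most $2^{-t}$. Thus $V(\mathrm{OR}_d\cup\mathrm{AND}_d,1/5)\le2^{-t}$, and Theorem 1 completes the proof. ∎

## E Proof of Theorem 3

We use the following theorem of Zuckerman [15], which derandomizes [14]. For every fixed integer $m\ge3$, it is NP-hard to distinguish graphs on $v$ vertices with an independent set of size at least $v^{1-1/m}$ from graphs whose independent sets all have size at most $v^{1/m}$.

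Fix integers $m\ge3$ and $k\ge20$, to be chosen in E.4. Let $G$ be such a graph, with vertex set $\mathcal V$. We assume that $v$ is large in terms of all the constants.

### E.1 The class

**Encoding of tuples.** Choose a prime $q$ with $v^{1/k}\le q\le4v^{1/k}$, so that $mk\le\sqrt q$. Identify the vertices with distinct elements of $\mathbb F_q^k$. A tuple $u\in\mathcal V^m$ then has $mk$ entries in $\mathbb F_q$.

Take the polynomial of degree less than $mk$ whose values at $0,\dots,mk-1$ are these entries. Let $e(u)\in\{0,1\}^{\mathbb F_q\times\mathbb F_q}$ be the indicator of its graph. This encoding has two properties:

- For each position $i$ and vertex $a$, the indicator of $u_i=a$ is a product of $k$ coordinates of $e(u)$.
- Distinct polynomials agree at fewer than $\sqrt q$ points. Hence
$$\big(\langle e(u),e(u')\rangle/q\big)^{4k}\ \text{ equals }1\text{ if }u=u',\text{ and lies in }[0,v^{-2}]\text{ otherwise.} \tag{6}$$

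Use the strings and keys of Appendix B with
$$L=q^2,\qquad M=70L,\qquad t=\lceil2m\log_2v\rceil .$$
Then $B=v^{2/k+o(1)}$, and strings have $d=2LB=v^{4/k+o(1)}$ bits. We identify strings with the integers $0,\dots,2^d-1$.

**Lines.** Let $A=2^{d+2t+2}$ and $W=2A2^d$. The domain is
$$\mathcal X=\{0,\dots,2^d-1\}\times\{0,\dots,W-1\}.$$
A *line* is a function $\ell(x)=a_1x+a_0$ with integers $0\le a_1<A$ and $0\le a_0<A2^d$. We identify it with its graph in $\mathcal X$. There are $\Lambda=A^22^d$ lines, and any two share at most one point. The reduction assigns an independent uniform key $s_\ell$ to each line.

**Concepts.** For each line $\ell$ and tuple $u$, define $f_{\ell,u}(x,j)=-1$ if both of the following hold:

1. $j=\ell(x)$;
2. $w(s_\ell,x)=e(u')$ for a tuple $u'\ne u$ that has no vertex adjacent to a vertex of $u$.

Otherwise, $f_{\ell,u}(x,j)=+1$. Let $\mathcal C$ be the class of these functions. Its table can be written in time $2^{O(d)}$, and $S=O(d)\le v$.

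### E.2 Graphs with a large independent set

Let $\mathcal I$ be an independent set with $|\mathcal I|^m\ge v^{m-1}$. We show that, with high probability over the keys,
$$n_\varepsilon(\mathcal C,1/10)\ge v^{2m-3}. \tag{7}$$

For a distribution $\nu$ on counts, let $\nu^\ell$ be the image of $\nu^{s_\ell}$ under $x\mapsto(x,\ell(x))$. For $u\in\mathcal I^m$, define
$$p_{\ell,u}=\frac12\big(\nu^\ell_{e(u)},+1\big)+\frac1{2(|\mathcal I|^m-1)}\sum_{u'\in\mathcal I^m\setminus\{u\}}\big(\delta^\ell_{e(u')},-1\big).$$
By Lemma 7(i), the count vector of a positive example is either $e(u)$ or not Boolean. The negative examples satisfy conditions 1 and 2 because $\mathcal I$ is independent. Hence $f_{\ell,u}$ realizes $p_{\ell,u}$. For a fixed line, these concepts are distinct.

**Each line gives a conflict.** Let $U_\ell$ be this family with $u$ uniform on $\mathcal I^m$. For a rule $h$, let $\eta_u$ be the probability that $h=+1$ under $\delta^\ell_{e(u)}$. Since $7L/M=0.1$,
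$$R_{p_{\ell,u}}(h)\ge0.45(1-\eta_u)+\frac1{2(|\mathcal I|^m-1)}\sum_{u'\ne u}\eta_{u'} .$$
If at least a quarter of the tuples have $\eta_u\le1/2$, the first term exceeds $1/10$ for those tuples. Otherwise, for every $u$, at least half of the other tuples have $\eta_{u'}>1/2$, and the second term is at least $1/8$. Thus $U_\ell$ is a $1/10$-conflict.

**All queries have small average variance.** For $g:\mathcal X\to\{\pm1\}$, let
$$Y_\ell(g)=\mathbb E_u\big(\nu^\ell_{e(u)}(g)-\nu^\ell_{\mathbf 0}(g)\big)^2\in[0,4].$$
For fixed $g$ and $\ell$, the function $x\mapsto g(x,\ell(x))$ does not depend on the key. By Lemma 7(ii), $Y_\ell(g)$ has mean at most $2^{1-t}$. These variables are independent across lines, so Hoeffding's inequality gives
$$\mathbb P\Big\{\frac1\Lambda\sum_\ell Y_\ell(g)>2^{2-t}\Big\}\le\exp(-\Lambda4^{-t}/2)=e^{-|\mathcal X|}.$$
With probability at least $1-(2/e)^{|\mathcal X|}$, the average is therefore at most $2^{2-t}$ for all $g$ simultaneously. Assume that this event holds.

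Compare $p_{\ell,u}$ with the distribution
$$p'_\ell=\frac12\big(\nu^\ell_{\mathbf 0},+1\big)+\frac1{2|\mathcal I|^m}\sum_{u'\in\mathcal I^m}\big(\delta^\ell_{e(u')},-1\big),$$
which does not depend on $u$. Their negative parts are at $\ell_1$ distance $|\mathcal I|^{-m}$. Hence, for $\phi\in\Phi$ and $g=\phi(\cdot,+1)$,
$$\mathrm{var}_{U_\ell}(\phi)\le\mathbb E_u\big(p_{\ell,u}(\phi)-p'_\ell(\phi)\big)^2\le\tfrac12Y_\ell(g)+2|\mathcal I|^{-2m}.$$
Taking $\kappa$ uniform over the lines in (2), we obtain
$$V(\mathcal C,1/10)\le2^{1-t}+2v^{2-2m}\le4v^{2-2m}.$$
Theorem 1 now gives (7).

### E.3 Graphs with only small independent sets

Suppose that all independent sets have size at most $v^{1/m}$. We show that, for every assignment of keys,
$$n_\varepsilon(\mathcal C,\alpha)\le v^{35}. \tag{8}$$

Let the target be $f_{\ell,u}$, and let $p^-(\cdot)=p(\cdot,-1)$. This measure is supported on $\ell$. The learner asks two sets of queries, both fixed in advance. We analyze it when all the estimates meet their tolerances.

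**Step 1: finding the line.** Let $\tau=\alpha/10$ and $r=\lceil2\log_2(W)/\tau\rceil=O(d)$. For each of the first $r$ primes, query the $p^-$-mass of every residue pair of $(x,j)$ with tolerance $\tau/(2r^4)$. These primes are at most $r^2$, so there are at most $r^5$ queries.

A nonzero integer of absolute value less than $W$ is divisible by at most a fraction $\tau/2$ of these primes. The indicator of any line or point is thus within $\tau/2$ of the fraction of primes modulo which its defining equations hold. The answers therefore determine, within $\tau$, the $p^-$-mass of every line and every point. They also give an estimate $\hat P$ of the total mass $P=p^-(\mathcal X)$ within $\tau$.

The learner uses the first of the following cases that applies.

- If $\hat P\le7\tau$, it outputs the constant $+1$, which has risk at most $8\tau$.
- If some point has estimated mass at least $\hat P-6\tau$, it outputs the rule that is negative only at that point. The estimate exceeds $\tau$, so the point is truly negative, and the risk is at most $8\tau$.
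- Otherwise, every point has mass less than $P-4\tau$. The learner chooses a line with estimated mass at least $\hat P-2\tau$. The line $\ell$ qualifies. Any qualifying line has mass at least $P-4\tau$, so it shares more than one point with $\ell$ and equals $\ell$.

In the last case, the learner knows $\ell$ and hence the key $s=s_\ell$, and it proceeds to Step 2.

**Step 2: classifying tuples.** Every negative example has $w(s,x)=e(u')$ for a unique tuple $u'$. Let $\xi$ be the measure on tuples induced by $p^-$. For a vertex $a$, let
$$F(a)=\sum_{i=1}^m\xi\{u':u'_i=a\}.$$
Set $\theta=\alpha/(4v)$. The second set of queries asks for the $p^-$-integral of every product of at most $4k$ bits of $x$, with tolerance $\theta/(2mB^{4k})$.

Each coordinate of $w(s,x)$ is an affine function of the bits whose coefficients have absolute sum $B$. By the two properties of the encoding, $F(a)$ is the $p^-$-integral of a polynomial in the bits, and so is $\xi(u')$ up to an error $v^{-2}\le\theta/2$. These polynomials have degree at most $4k$ and absolute coefficient sum at most $mB^{4k}$. Knowing $s$, the learner thus obtains estimates $\hat F(a)$ and $\hat\xi(u')$ within $\theta$ for all vertices and tuples.

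Let $\mathcal H=\{a:\hat F(a)>\theta\}$, and let $\mathcal J$ be the set of vertices of $\mathcal H$ with no neighbor in $\mathcal H$. The set $\mathcal J$ is independent, so $|\mathcal J|^m\le v$. The learner predicts $-1$ at $(x,j)$ exactly when all of the following hold:

- $j=\ell(x)$;
- $w(s,x)=e(u')$ for some $u'\in\mathcal H^m$;
- either $u'\notin\mathcal J^m$ or $\hat\xi(u')>\theta$.

This rule is correct on every positive point. That is immediate for points off the line and for points whose count vector encodes no tuple. A vertex adjacent to a vertex of $u$ has $F(a)=0$, so it lies outside $\mathcal H$, and all tuples that contain it are labeled $+1$. The only remaining positive tuple is $u$ itself. If $u\notin\mathcal H^m$, it is labeled $+1$. If $u\in\mathcal H^m$, then $u\in\mathcal J^m$, because no neighbor of its vertices lies in $\mathcal H$. Since $\xi(u)=0$, we have $\hat\xi(u)\le\theta$, and $u$ is again labeled $+1$.

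Among the negative examples, tuples with a vertex outside $\mathcal H$ have total mass at most $2\theta v$. Tuples in $\mathcal J^m$ with $\hat\xi\le\theta$ also have total mass at most $2\theta v$. The risk is therefore at most $4\theta v=\alpha$.

The two steps use at most $r^5+(d+1)^{4k}=v^{16+o(1)}$ queries, with tolerances at least $v^{-9-o(1)}$. By Lemma 6, $v^{34+o(1)}$ users suffice, which proves (8).

### E.4 Completing the reduction

Choose $m$ so that $2m-3>c(36c+1)$, construct $\mathcal C$, and run the assumed algorithm.

- If all independent sets are small, (4) and (8) give $D\le v^{36c}$.
- If there is a large independent set, (4) and (7) give $D\ge v^{(2m-3)/c-1}>v^{36c}$ with high probability.

The value of $D$ thus distinguishes the two cases in time $2^{O(d^c)}=\exp(v^{4c/k+o(1)})$.

For any language in NP, the reduction of [15] maps inputs of length $N$ to graphs with $v\le N^b$, where $b$ depends only on the language and on $m$. In particular, $b$ does not depend on $k$. Given $\delta>0$, any $k>\max\{20,4bc/\delta\}$ yields a bounded-error algorithm with running time $O(2^{N^\delta})$. ∎

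## F Proof of Theorem 4

Write a query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. Then $p_f(\phi)-p_g(\phi)=\mathbf d_{fg}^\top\phi_1$.

For the upper bound, fix $\mu$. The matrix $\mathbb E_\mu\,\phi_1\phi_1^\top$ is feasible for the program. Hence some pair with $p_x\{f\ne g\}>2\alpha$ satisfies $\mathbb E_\mu(\mathbf d_{fg}^\top\phi_1)^2\le\Gamma(2\alpha)$. By the triangle inequality, every rule has risk greater than $\alpha$ for one of these two concepts. The uniform distribution on the pair is therefore an $\alpha$-conflict, and its expected variance is at most $\Gamma(2\alpha)/4$.

For the lower bound, let $\mathbf K$ attain $\Gamma(\alpha)$. We may take its diagonal entries equal to $1$, since raising them does not decrease the objective. Let $\phi(x,y)=y\,\mathrm{sign}(Z_x)$, where $Z$ is a centered Gaussian vector with covariance $\mathbf K$. Grothendieck's identity gives
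$$\mathbb E\,\phi_1\phi_1^\top=\frac2\pi\arcsin\mathbf K\succeq\frac2\pi\mathbf K,$$
where $\arcsin$ acts entrywise. The inequality holds because $\arcsin$ has nonnegative Taylor coefficients and entrywise powers of $\mathbf K$ are positive semidefinite.

Let $U$ be an $\alpha$-conflict, and draw $f,g$ independently from its distribution $\rho$. Taking $h=g$ in (1) shows that $p_x\{f\ne g\}>\alpha$ with probability at least $1/4$. Therefore
$$\mathbb E_\phi\,\mathrm{var}_U(\phi)=\frac12\,\mathbb E_{f,g}\,\mathbb E_\phi(\mathbf d_{fg}^\top\phi_1)^2\ge\frac12\cdot\frac14\cdot\frac2\pi\,\Gamma(\alpha)=\frac{\Gamma(\alpha)}{4\pi}. \qquad ∎$$
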